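\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{OB}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\cc}{\mathbb C}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ff}{\mathbb F}
\newcommand{\TT}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\bg}{\mathbf g}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[An asymptotically sharp bound for the TPP capacity]{An asymptotically sharp bound for the TPP capacity, and\\ metacyclic groups that beat the sum of the cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the framework of \textsc{Cohn} and \textsc{Umans}, a finite group $G$ proves $\omega<3$ for the exponent of matrix multiplication if its Triple Product Property (TPP) capacity $\beta(G)$ exceeds the sum of the cubes of its character degrees. We show that $\beta(G)$ is at most the sum of the fourth powers, and that this bound is asymptotically attained by a wide class of groups.

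Let $G_n$ have an abelian normal subgroup $A_n$ of fixed index $k\geq2$, whose exponent tends to infinity. We prove that $\beta(G_n)/|G_n|$ tends to the largest possible value $k^2$ iff the subgroups of $A_n$ that are centralized or inverted by an element outside $A_n$ have index tending to infinity. For the Frobenius groups $C_q\rtimes C_k$, with $k$ fixed and primes $q\to\infty$, the limit is $k^2$ for odd $k$ and $k^2/3$ for even $k$. So for every $k\geq3$ these groups prove $\omega<3$ once $q$ is large enough. Our results disprove a conjecture of \textsc{Hedtke} and \textsc{Murthy} on groups with a cyclic subgroup of index $2$, and \textsc{Murthy}'s generalization of it for every prime index.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Exponent of Matrix Multiplication}
\noindent The exponent $\omega$ is the infimum of all $r$ such that two complex $(n\times n)$ matrices can be multiplied with $\mathcal O(n^r)$ arithmetic operations. \textsc{Strassen} \cite{Strassen} was the first to prove $\omega<3$. \textsc{Coppersmith} and \textsc{Winograd} \cite{CW} reached $\omega<2.38$, and a recent preprint \cite{OpenAI} gives $\omega\leq 9/4$. This article is about the question of which groups can prove a nontrivial bound. It does not improve the numerical record.

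\subsection{The Approach of Cohn and Umans}
\noindent For a subset $X$ of a group put $Q(X):=\{xy^{-1}:x,y\in X\}$.

\begin{defi}[TPP triple, capacity, ratio]
Nonempty subsets $S$, $T$, $U$ of a finite group $G$ form a \emph{TPP triple} if the only solution of $stu=1$ in $Q(S)\times Q(T)\times Q(U)$ is $s=t=u=1$. The \emph{TPP capacity} $\beta(G)$ is the maximum of $|S||T||U|$ over all TPP triples. The \emph{TPP ratio} is $\rho(G):=\beta(G)/|G|$.
\end{defi}

Write $D_r(G):=\sum_i d_i^r$, where the $d_i$ are the irreducible character degrees of $G$. Thus $D_2(G)=|G|$. \textsc{Cohn} and \textsc{Umans} \cite[Thm.~4.1]{CU} proved that $\beta(G)^{\omega/3}\leq D_\omega(G)$. This yields $\omega<3$ as soon as $\beta(G)>D_3(G)$. In that case we say that $G$ \emph{beats the sum of the cubes}.

\subsection{Known Results on the TPP Capacity}
\noindent \textsc{Neumann} \cite{Neumann} showed that $\rho(G)\leq k^2$ if $G$ has an abelian subgroup of index $k$. Other upper bounds, which are strongest for groups of Lie type, are given in \cite{BCGPU}.

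The first groups that beat the sum of the cubes are due to \textsc{Cohn}, \textsc{Kleinberg}, \textsc{Szegedy} and \textsc{Umans} \cite{CKSU}. They are wreath products of abelian groups with symmetric groups. The simplest is $C_m^3\wr C_2$ with $m\geq5$. For $m\to\infty$ the constructions in \cite[Sec.~2 and 3]{CKSU} attain \textsc{Neumann}'s bound asymptotically. They depend on having many coordinates, which are permuted by the symmetric group and shared out among $S$, $T$ and $U$.

\textsc{Hedtke} and \textsc{Murthy} \cite{HM} looked for further examples by exhaustive search in small groups, and found none. Their data suggested that groups close to cyclic ones have a small TPP ratio. They conjectured that $\rho(G)\leq4/3$ if $G$ has a cyclic subgroup of index $2$ (\cite[Conj.~7.6]{HM}, restated in \cite[Conj.~1.3]{Murthy}). More generally, \textsc{Murthy} \cite[Conj.~5.1]{Murthy} conjectured that
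\begin{gather}\label{eq:conj}
\rho(G)\leq \frac{p^2}{2p-1}\qquad\text{if $G$ has a cyclic normal subgroup of prime index $p$.}
\end{gather}
He proved the corresponding bound for TPP triples of subgroups \cite[Thm.~4.1]{Murthy}.

\subsection{The Aim of this Work}
\noindent We show that large groups behave quite differently from the small ones. We start with a bound for all finite groups.

\begin{theorem}\label{th:four}
Every finite group satisfies $\beta(G)\leq D_4(G)$.
\end{theorem}

If $G$ has an abelian subgroup of index $k$, then all $d_i\leq k$. Hence
\begin{gather}\label{eq:chain}
\beta(G)\leq D_4(G)\leq kD_3(G)\leq k^2|G|,
\end{gather}
which refines \textsc{Neumann}'s bound. Our main result is a criterion for asymptotic equality throughout \eqref{eq:chain}.

Let $A\neq G$ be an abelian normal subgroup of $G$. For $\lambda\in\zz$ we define
\[
\Delta_\lambda(G,A):=\min_{x\in G\setminus A}\,\big[A:\{a\in A: xax^{-1}=a^\lambda\}\big].
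\]
So $\Delta_1$ measures how far the elements outside $A$ are from centralizing $A$, and $\Delta_{-1}$ measures how far they are from inverting it. We write $\exp(A)$ for the exponent of $A$.

\begin{theorem}\label{th:main}
Fix $k\geq2$. Let $(G_n)$ be finite groups with abelian normal subgroups $A_n$ of index $k$.
\begin{enumerate}
\item If $\Delta_\lambda(G_n,A_n)\to\infty$ for every fixed $\lambda\in\zz$, then $\rho(G_n)\to k^2$.
\item Assume $\exp(A_n)\to\infty$. Then $\rho(G_n)\to k^2$ iff $\Delta_1(G_n,A_n)\to\infty$ and $\Delta_{-1}(G_n,A_n)\to\infty$.
\end{enumerate}
Whenever $\rho(G_n)\to k^2$, we have $\beta(G_n)/D_4(G_n)\to1$ and $\beta(G_n)/D_3(G_n)\to k$.
\end{theorem}

The quotients $G_n/A_n$ are arbitrary, and the extensions need not split. The next theorem shows that an inverting element costs exactly a factor $3$.

\begin{theorem}\label{th:third}
Let $k$, $G_n$ and $A_n$ be as above. Assume $\exp(A_n)\to\infty$ and $\Delta_1(G_n,A_n)\to\infty$.
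\begin{enumerate}
\item We have $\liminf\rho(G_n)\geq k^2/3$.
\item If each $A_n$ is inverted by an element of $G_n\setminus A_n$, then $\rho(G_n)\to k^2/3$.
\item If $k$ is odd, then $\rho(G_n)\to k^2$.
\end{enumerate}
In particular, if $k\geq3$, then $G_n$ beats the sum of the cubes for all large $n$.
\end{theorem}

For example, fix an odd prime $p$. Then the nonabelian groups of order $pq$ have TPP ratio $p^2-o(1)$ as the prime $q$ grows. In section~\ref{sec:results} we deduce that \eqref{eq:conj} fails for every prime, including $p=2$.

The proofs have three steps. In section~\ref{sec:concepts} we express the TPP by a bounded number of linear conditions in $A$. In section~\ref{sec:sep} we satisfy any one of these conditions at a small cost, using a subgroup that is far from invariant. A cyclic group has no such subgroup. We therefore map $A_n$ to a compact group in which such subgroups exist, and pull the construction back. This is done in section~\ref{sec:limit}.

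Deleting a few elements in order to rule out an equation is the idea of \cite[Sec.~2]{CKSU}. There the same subset of $A$ is used in every coset. We choose different transversals in different cosets, and this lets us treat general actions.

\section{Basic Concepts}\label{sec:concepts}
\noindent It is immediate from the definition that the TPP is preserved by cyclic permutations of $(S,T,U)$ and by right translations $(Sx,Ty,Uz)$.

A sum $X+Y+Z$ of subsets of an abelian group is \emph{direct} if $(x,y,z)\mapsto x+y+z$ is injective on $X\times Y\times Z$. This depends only on the difference sets. So it is unaffected if one of the sets is translated or replaced by its negative.

Let $A$ be an abelian normal subgroup of $G$. Put $K:=G/A$ and $k:=|K|$. We write $A$ additively and regard it as a left $\zz K$-module by conjugation. Then
\[
\Delta_\lambda(G,A)=\min_{1\neq g\in K}|(g-\lambda)A|.
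\]
Choose coset representatives $r_i\in G$ for $i\in K$. Any three subsets of $G$ can be written uniquely as
\begin{gather}\label{eq:decomp}
S=\bigcup_{i\in K}S_ir_i,\qquad T=\bigcup_{i\in K}T_ir_i,\qquad U=\bigcup_{i\in K}U_ir_i\qquad\text{with }S_i,T_i,U_i\subseteq A.
\end{gather}
For $\bg=(g_1,g_2,g_3)\in K^3$ and elements of any $\zz K$-module we put
\[
\Phi_\bg(s,s',t,t',u,u'):=g_1(s-u')+g_2(t-s')+g_3(u-t').
\]

\begin{defi}[pattern]
A \emph{pattern} is a tuple $w=(i,i',j,j',l,l')\in K^6$ with $ii'^{-1}jj'^{-1}ll'^{-1}=1$ and $(i,j,l)\neq(i',j',l')$. We attach to it
\[
\bg(w):=(1,\ ii'^{-1},\ l'l^{-1})\in K^3\qquad\text{and}\qquad e_w:=r_ir_{i'}^{-1}r_jr_{j'}^{-1}r_lr_{l'}^{-1}\in A.
\]
\end{defi}

If $\bg(w)=(g_1,g_2,g_3)$, then $g_3=g_2jj'^{-1}$. Therefore
\begin{gather}\label{eq:ties}
g_1=g_2\iff i=i',\qquad g_2=g_3\iff j=j',\qquad g_3=g_1\iff l=l'.
\end{gather}
In particular $\bg(w)$ is not constant. For split extensions the following computation appears in the proof of \cite[Prop.~3.5]{CKSU}.

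\begin{lemma}\label{lem:char}
Nonempty sets as in \eqref{eq:decomp} form a TPP triple iff
\begin{enumerate}
\item[(i)] $S_i+T_j+U_l$ is direct for all $i,j,l\in K$, and
\item[(ii)] for every pattern $w$, the map $\Phi_{\bg(w)}+e_w$ has no zero on $S_i\times S_{i'}\times T_j\times T_{j'}\times U_l\times U_{l'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product of three quotients has the form
\[
(sr_ir_{i'}^{-1}s'^{-1})(tr_jr_{j'}^{-1}t'^{-1})(ur_lr_{l'}^{-1}u'^{-1}).
\]
It can equal $1$ only if $ii'^{-1}jj'^{-1}ll'^{-1}=1$. If $(i,j,l)=(i',j',l')$, the product is $s-s'+t-t'+u-u'$, and the TPP requirement is (i). Otherwise the indices form a pattern $w$. One of the three quotients then lies outside $A$, so the TPP requires the product to be nontrivial. Moving the representatives to the right shows that the product equals $\Phi_{\bg(w)}(s,s',t,t',u,u')+e_w$.
\end{proof}

\section{Three Upper Bounds for the TPP Capacity}\label{sec:upper}
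\noindent In this section we prove theorem~\ref{th:four} and the two obstructions that occur in theorems \ref{th:main} and \ref{th:third}.

\begin{proof}[Proof of theorem \ref{th:four}]
Let $\pi$ run through the irreducible representations of $G$, with degrees $d_\pi$. The space
\[
\mathcal V:=\bigoplus\nolimits_\pi \cc^{d_\pi\times d_\pi}\otimes\cc^{d_\pi\times d_\pi}
\]
has dimension $D_4(G)$. For $x,y\in G$ let $v(x,y):=(\pi(x)\otimes\pi(y))_\pi\in\mathcal V$. For $b,c\in G$ define a linear form $f_{b,c}$ on $\mathcal V$ by
\[
M\otimes M'\mapsto \frac{d_\pi}{|G|}\tr\big(M\pi(b)M'\pi(c)\big)
\]
on the summand of $\pi$. By the formula for the regular character, $f_{b,c}(v(x,y))$ is $1$ if $xbyc=1$, and $0$ otherwise.

Let $(S,T,U)$ be a TPP triple, and let $(s,t,u)$ and $(s',t',u')$ lie in $S\times T\times U$. Take $x=s$, $y=t^{-1}u$, $b=s'^{-1}t'$ and $c=u'^{-1}$. Then $xbyc=(ss'^{-1})(t't^{-1})(uu'^{-1})$, which is $1$ iff $(s,t,u)=(s',t',u')$. So the $|S||T||U|$ vectors $v(s,t^{-1}u)$ are linearly independent.
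\end{proof}

\begin{lemma}\label{lem:necessary}
Let $A$ be an abelian normal subgroup of index $k\geq2$ in $G$. Let $\lambda\in\{1,-1\}$ and $z:=\Delta_\lambda(G,A)$. Then $\rho(G)\leq k^2z/(z+1)$.
\end{lemma}

\begin{proof}
Choose $1\neq g\in K$ such that $B:=(g-\lambda)A$ has order $z$. For a TPP triple as in \eqref{eq:decomp} put $n(i,j,l):=|S_i||T_j||U_l|$. By (i) we have $n(i,j,l)\leq|A|$.

For any $i,j,l\in K$ the tuple $w=(i,g^{-1}i,j,gj,l,l)$ is a pattern with $\bg(w)=(1,g,1)$. By (ii) the sets
\[
S_i-T_{gj}+U_l+e_w\qquad\text{and}\qquad g(S_{g^{-1}i}-T_j)+U_l
\]
are disjoint. The first has $n(i,gj,l)$ elements. The second has the same image in $A/B$ as the set $\lambda(S_{g^{-1}i}-T_j)+U_l$, which has $n(g^{-1}i,j,l)$ elements. Hence
\[
n(i,gj,l)+n(g^{-1}i,j,l)/z\leq|A|.
\]
Summing over $i$, $j$ and $l$ gives $(1+1/z)|S||T||U|\leq k^3|A|=k^2|G|$.
\end{proof}

For dihedral groups the next lemma gives $\rho\leq4/3$. \textsc{Murthy} \cite[Sec.~1]{Murthy} reports an unpublished proof of that case by another researcher. The averaging over translates follows \cite{Neumann}.

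\begin{lemma}\label{lem:invert}
Let $A$ be an abelian normal subgroup of index $k$ in $G$. If some $r\in G\setminus A$ inverts $A$, then $\rho(G)\leq k^2/3$.
\end{lemma}

\begin{proof}
Let $(S,T,U)$ be a TPP triple. For $\nu\in\{0,1\}$ define $S^{(\nu)}\subseteq A$ by $S\cap r^\nu A=r^\nu S^{(\nu)}$. Define $T^{(\nu)}$ and $U^{(\nu)}$ in the same way. We have $S^{(\nu)}-S^{(\nu)}\subseteq Q(S)$, and likewise for $T$ and $U$. So the three sums
\[
S^{(1)}+T^{(0)}+U^{(0)},\qquad S^{(0)}+T^{(1)}+U^{(0)},\qquad S^{(0)}+T^{(0)}+U^{(1)}
\]
are direct.

Suppose that an element $s+t+u$ of the first sum equals an element $s'+t'+u'$ of the second. Put $a:=s-s'$, $b:=t-t'$ and $c:=u'-u$, so that $c=a+b$. In multiplicative notation, $ra\in Q(S)$, $br^{-1}\in Q(T)$ and $c\in Q(U)$. Their product is $(ab)^{-1}c=1$, although $ra\neq1$. This contradicts the TPP. By cyclic symmetry the three sums are pairwise disjoint, and their sizes add up to at most $|A|$.

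Now apply this to $(Sx,Ty,Uz)$ and average over all $x,y,z\in G$. Each of the three sizes has mean $|S||T||U|/k^3$. Hence $3|S||T||U|\leq k^3|A|=k^2|G|$.
\end{proof}

\section{Separators}\label{sec:sep}
\noindent In this section we show how to satisfy condition (ii) for a single pattern. A \emph{compact module} is a compact abelian Lie group $\Gamma$, possibly finite, on which $K$ acts by continuous automorphisms. We denote its Haar probability measure by $\mu$. This measure is $K$-invariant.

\begin{defi}[packing, separator]
Let $\theta>0$. A triple $(S,T,U)$ of subsets of $\Gamma$ is a \emph{$\theta$-packing} if $S$ is compact, $T$ and $U$ are finite, $S+T+U$ is direct and $\mu(S)|T||U|\geq\theta$.

A \emph{$\theta$-separator} for $\bg\in K^3$ consists of subsets $S,S',T,T',U,U'$ of $\Gamma$ such that
\begin{enumerate}
\item[(a)] all eight triples in $\{S,S'\}\times\{T,T'\}\times\{U,U'\}$ are $\theta$-packings,
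\item[(b)] $S=S'$ if $g_1=g_2$, \ $T=T'$ if $g_2=g_3$, \ and $U=U'$ if $g_3=g_1$,
\item[(c)] $\Phi_\bg$ has no zero on $S\times S'\times T\times T'\times U\times U'$.
\end{enumerate}
\end{defi}

The following lemma is the core of the construction. Indices of $\bg$ are read modulo $3$.

\begin{lemma}\label{lem:sep}
Let $P$ be a finite module and $m\geq2$. Let $\bg\in K^3$ have an entry $g_a$ that differs from both other entries. If $P$ has a subgroup $V$ with
\[
[V:V\cap g_a^{-1}g_{a+1}V]\geq m^2,
\]
then $P$ contains a $(1-1/m)$-separator for $\bg$.
\end{lemma}

\begin{proof}
In a finite module the definition of a separator is invariant under the cyclic shift
\[
(S,S',T,T',U,U';g_1,g_2,g_3)\mapsto(T,T',U,U',S,S';g_2,g_3,g_1).
\]
So we may assume $a=2$. Put
\[
N_b:=g_bV\quad(b=1,2,3),\qquad N:=N_1+N_3,\qquad C:=N_2\cap N.
\]
Then $[N_2:C]\cdot[C:N_2\cap N_3]=[N_2:N_2\cap N_3]\geq m^2$. Let $Y$ be a transversal of $N$ in $P$.

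We claim that there are $Y^\circ\subseteq Y$ and $N_1^\circ\subseteq N_1$ with the following properties:
\begin{itemize}
\item $|Y^\circ||N_1^\circ|\geq(1-1/m)|Y||N_1|$,
\item $N_1^\circ=N_1$ if $N_1=N_3$,
\item the set $E:=Y^\circ-N_1^\circ+N_3$ contains no coset of $N_2$.
\end{itemize}

\emph{Case 1: $[N_2:C]\geq m$.} Each coset of $N+N_2$ contains exactly $[N_2:C]$ elements of $Y$. Delete one element from each such coset to obtain $Y^\circ$, and let $N_1^\circ:=N_1$. Then $E=Y^\circ+N$. A coset $x+N_2$ meets every coset of $N$ inside $x+N+N_2$. One of those was deleted, so $x+N_2\not\subseteq E$.

\emph{Case 2: $[C:N_2\cap N_3]\geq m$.} Since $C\cap N_3=N_2\cap N_3$, we have $[C+N_3:N_3]\geq m$. As $C+N_3\leq N$, this forces $N_1\neq N_3$. In each coset of $C+N_3$ in $N$ choose one coset of $N_3$, and let $R$ be the union of the chosen cosets. Then $|R|\leq|N|/m$ and $R+C=N$. Put
\[
Y^\circ:=Y,\qquad N_1^\circ:=\{x\in N_1:-x\notin R\}.
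\]
The homomorphism $N_1\to N/N_3$ is onto. Hence $|N_1^\circ|\geq(1-1/m)|N_1|$ and $E=Y+(N\setminus R)$. The complement of $E$ is $Y+R$, and $Y+R+C=P$. So $E$ contains no coset of $C$, and therefore no coset of $N_2$. This proves the claim.

Now choose a transversal $Y_2$ of $N_2$ in $P$ that is disjoint from $E$. Choose also a transversal $Y_3\subseteq N_3$ of $N_1$ in $N$. Then $Y+Y_3$ is a transversal of $N_1$ in $P$. Define
\[
S:=g_1^{-1}(Y^\circ+Y_3),\qquad S':=g_2^{-1}Y_2,\qquad T:=T':=\{0\},\qquad U:=V,\qquad U':=g_1^{-1}N_1^\circ.
\]
The set $S'$ is a transversal of $V$, the set $S$ is contained in one, and $U'\subseteq U=V$. So all eight sums are direct. The smallest has size $|Y^\circ||Y_3||N_1^\circ|\geq(1-1/m)|P|$. This gives (a).

The only equality that can hold among the entries of $\bg$ is $g_1=g_3$. In that case $N_1^\circ=N_1$ and $U'=U$. This gives (b).

Finally $\Phi_\bg=(g_1s-g_1u'+g_3u)-g_2s'$. The bracket lies in $E$, and $g_2s'\in Y_2$ does not. This gives (c).
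\end{proof}

\begin{ex}
Let $\zeta$ generate $\ff_4^\times$. Take $P=\ff_4^r$, $V=\ff_2^r$ and $\bg=(1,\zeta,\zeta^2)$. We are in case 2 and may take $S=\zeta^2V$, $S'=\zeta V$, $U=V$ and $U'=V\setminus\{0\}$. Modulo $\zeta^2V$ we have $\Phi_\bg\equiv-u'\not\equiv0$. Note that $S$ and $S'$ are different complements of $V$.
\end{ex}

\begin{lemma}\label{lem:lift}
Let $P$ be a finite submodule of a compact module $\Gamma$. If $P$ contains a $\theta$-separator for $\bg$, then $\Gamma$ contains a $\theta'$-separator for $\bg$ whenever $0<\theta'<\theta$.
\end{lemma}

\begin{proof}
A Borel fundamental domain for $P$ in $\Gamma$ has measure $1/|P|$. By inner regularity it contains a compact set $W$ with $\mu(W)\geq\theta'/(\theta|P|)$. Replace $S$ by $S+g_1^{-1}W$ and $S'$ by $S'+g_2^{-1}W$, and keep the other four sets. Clearly (b) is preserved.

Since $P$ is invariant, each of $g_1^{-1}W$ and $g_2^{-1}W$ meets every coset of $P$ at most once. So the eight sums stay direct, and the two new sets have measures $|S|\mu(W)$ and $|S'|\mu(W)$. This gives (a).

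A value of $\Phi_\bg$ on the new sets has the form $x-x'+y$, where $x,x'\in W$ and $y\in P\setminus\{0\}$ is a value on the old sets. If it were zero, then $x-x'\in P$. This would give $x=x'$ and $y=0$, a contradiction.
\end{proof}

\begin{defi}[system]
A \emph{$\theta$-system} in $\Gamma$ is a family $(S_i,T_i,U_i)_{i\in K}$ such that $(S_i,T_j,U_l)$ is a $\theta$-packing for all $i,j,l\in K$. Let $w=(i,i',j,j',l,l')$ be a pattern and $e\in\Gamma$. The system \emph{excludes} $(w,e)$ if $\Phi_{\bg(w)}+e$ has no zero on $S_i\times S_{i'}\times T_j\times T_{j'}\times U_l\times U_{l'}$.
\end{defi}

\begin{lemma}\label{lem:system}
If $\Gamma$ contains a $\theta$-separator for $\bg(w)$, then for every $e\in\Gamma$ it contains a $\theta$-system that excludes $(w,e)$.
\end{lemma}

\begin{proof}
If $g_1\neq g_2$, replace $S$ by $S-g_1^{-1}e$. Otherwise $g_2\neq g_3$, and we replace $T$ by $T-g_2^{-1}e$. Conditions (a) and (b) still hold, and now $\Phi_{\bg(w)}+e$ has no zero. Put $S_i:=S$, $T_j:=T$ and $U_l:=U$. For all remaining indices use $S'$, $T'$ and $U'$, respectively. By \eqref{eq:ties} and (b) we have $S_{i'}=S'$, $T_{j'}=T'$ and $U_{l'}=U'$ in all cases.
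\end{proof}

Different patterns can be treated in different direct factors, by the following consequence of the definitions.

\begin{OB}\label{ob:product}
The Cartesian product of a $\theta_1$-system in $\Gamma_1$ and a $\theta_2$-system in $\Gamma_2$ is a $\theta_1\theta_2$-system in $\Gamma_1\times\Gamma_2$. It excludes $(w,(e_1,e_2))$ if the first system excludes $(w,e_1)$ or the second excludes $(w,e_2)$.
\end{OB}

\section{From Compact Groups to Finite Groups}\label{sec:limit}
\noindent In this section $(G_n,A_n)$ is a sequence as in theorem~\ref{th:main}, and all quotients $G_n/A_n$ are identified with one group $K$. Passing from a sequence of finite abelian groups to a compact limit is a standard device in additive combinatorics (see for example \cite{Szegedy}). We prove the equivariant statements that we need.

\subsection{The Module of Limit Characters}
\noindent Fix a nonprincipal ultrafilter $\cF$ on $\mathbb N$. ``Almost all $n$'' refers to $\cF$, and $\lim_\cF$ is the limit along $\cF$. Let $\TT:=\mathbb R/\zz$ and $\widehat B:=\operatorname{Hom}(B,\TT)$. Each $\widehat{A_n}$ is a right $\zz K$-module by $(\chi g)(a):=\chi(ga)$. So is the ultraproduct
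\[
X:=\prod\nolimits_n\widehat{A_n}\big/\cF.
\]
An ultraproduct of finite sets is finite if their sizes have a finite limit along $\cF$. Otherwise it is uncountable, because numbering the elements of each set gives a map onto $[0,1]$.

\begin{defi}[scalar element]
We call $g\in K$ \emph{scalar with multiplier} $\lambda\in\zz$ if $X(g-\lambda)$ is finite. Equivalently, $g$ acts as $\lambda$ on a subgroup of finite index in $X$.
\end{defi}

By duality $|\widehat{A_n}(g-\lambda)|=|(g-\lambda)A_n|$. Hence we have:

\begin{OB}\label{ob:scalar}
The element $g$ is scalar with multiplier $\lambda$ iff $\lim_\cF|(g-\lambda)A_n|<\infty$. This holds as soon as $X(g-\lambda)$ is countable.
\end{OB}

Here and below, countable includes finite.

\begin{lemma}\label{lem:infinite}
Assume $\lim_\cF\exp(A_n)=\infty$. Then every subgroup $X_0$ of countable index in $X$ contains an element of infinite order. Moreover, every multiplier of a scalar element is $1$ or $-1$.
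\end{lemma}

\begin{proof}
Choose $\psi_n\in\widehat{A_n}$ of order $q_n:=\exp(A_n)$. The classes of the sequences $(a_n\psi_n)$ with $a_n\in\zz$ form a subgroup $X_1\leq X$. It maps onto $\TT$ by $(a_n\psi_n)\mapsto\lim_\cF(a_n/q_n+\zz)$. The image of $X_0\cap X_1$ has countable index in $\TT$. So this image is uncountable and contains an element of infinite order. Any preimage of that element has infinite order, too.

If $g$ is scalar with multiplier $\lambda$, it follows that $\chi g=\lambda\chi$ for some $\chi$ of infinite order. Since $g^k=1$, we get $\lambda^k=1$.
\end{proof}

A finitely generated submodule $L\leq X$ is finitely generated as an abelian group. So $\widehat L$ is a compact module, with the action $(g\gamma)(\chi):=\gamma(\chi g)$. The next lemma provides the subgroups required by lemma~\ref{lem:sep}. The middle part of its proof is the classical argument on power automorphisms of abelian groups (compare \cite{Cooper}).

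\begin{lemma}\label{lem:move}
Assume that $g\in K$ is not scalar. Let $L'\leq X$ be a finitely generated submodule and let $M\geq1$. Then there are a finitely generated submodule $L\leq X$ with $L\cap L'=0$ and a finite subgroup $V\leq\widehat L$ with $[V:V\cap gV]\geq M$.
\end{lemma}

\begin{proof}
We first treat $M=2$. Embed the abelian group $L'$ in a countable divisible group $D$. Extend the embedding to a homomorphism $\varphi\colon X\to D$, and put
\[
X_0:=\{\chi\in X:\varphi(\chi h)=0\text{ for all }h\in K\}.
\]
This is a submodule with $X_0\cap L'=0$. It has countable index, because $X/X_0$ embeds in $D^k$.

We claim that $\chi g\notin\zz\chi$ for some $\chi\in X_0$. Suppose not. By lemma~\ref{lem:infinite}, either $X_0$ has an element of infinite order or $X$ has finite exponent. In both cases there is a $\chi_0\in X_0$ such that every integer that annihilates $\chi_0$ annihilates $X_0$. Write $\chi_0g=\lambda\chi_0$.

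Let $\chi\in X_0$, and decompose $\langle\chi_0,\chi\rangle=\langle x_1\rangle\oplus\langle x_2\rangle$, where $x_2=0$ is allowed. We have $(x_1+x_2)g=\lambda'(x_1+x_2)$ for some $\lambda'\in\zz$. Both summands are invariant under $g$, so $g$ acts as $\lambda'$ on each of them. In particular $(\lambda'-\lambda)\chi_0=0$, and therefore $\chi g=\lambda'\chi=\lambda\chi$. Thus $X_0(g-\lambda)=0$, and $X(g-\lambda)$ is countable. By observation~\ref{ob:scalar}, $g$ is scalar. This contradiction proves the claim.

Take $\chi\in X_0$ with $\chi g\notin\zz\chi$, and let $L\leq X_0$ be the submodule generated by $\chi$. The finitely generated abelian group $L/\zz\chi$ is residually finite. So there is a $\gamma\in\widehat L$ of finite order with $\gamma(\chi)=0$ and $\gamma(\chi g)\neq0$. Every element of $V:=\langle\gamma\rangle$ vanishes at $\chi$, but $g\gamma$ does not. Hence $gV\neq V$ and $[V:V\cap gV]\geq2$.

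For general $M$ we repeat this $r$ times, each time adding the submodule just found to $L'$. We obtain a direct sum $L=L_1\oplus\dots\oplus L_r$ with $L\cap L'=0$. The subgroup $V=V_1\times\dots\times V_r$ of $\widehat L=\widehat{L_1}\times\dots\times\widehat{L_r}$ satisfies $[V:V\cap gV]\geq2^r$.
\end{proof}

\subsection{Pulling Back a System}
\noindent Choose coset representatives in every $G_n$. Let $e_{w,n}\in A_n$ be the element attached to the pattern $w$. We define $\bar e_w\in\widehat X$ by
\[
\bar e_w(\chi):=\lim\nolimits_\cF\chi_n(e_{w,n}),\qquad\text{where $(\chi_n)$ represents $\chi$.}
\]

\begin{lemma}\label{lem:transfer}
Let $L\leq X$ be a finitely generated submodule. Assume that $\Gamma:=\widehat L$ contains a $\theta$-system that excludes $(w,\bar e_w|_L)$ for every pattern $w$. Then $\lim_\cF\rho(G_n)\geq\theta k^2$.
\end{lemma}

\begin{proof}
The ring $\zz K$ is noetherian, so $L$ has a finite presentation. Choose sequences that represent the generators. For almost all $n$ their $n$-th terms satisfy all defining relations. For these $n$ we obtain module homomorphisms $\iota_n\colon L\to\widehat{A_n}$, and $(\iota_n(\chi))$ represents $\chi$ for every $\chi\in L$. Define
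\[
\Psi_n\colon A_n\to\Gamma,\qquad \Psi_n(a)(\chi):=\iota_n(\chi)(a).
\]
These maps are $K$-equivariant homomorphisms, and $\lim_\cF\Psi_n(e_{w,n})=\bar e_w|_L$.

If $0\neq\chi\in L$, then $\iota_n(\chi)\neq0$ for almost all $n$. So every nontrivial character of $\Gamma$, composed with $\Psi_n$, has mean zero on $A_n$ for almost all $n$. Linear combinations of characters are uniformly dense in the continuous functions on $\Gamma$. Therefore
\begin{gather}\label{eq:equi}
\lim\nolimits_\cF\frac1{|A_n|}\sum_{a\in A_n}f(\Psi_n(a))=\int_\Gamma f\,d\mu\qquad\text{for all continuous }f.
\end{gather}

Fix a metric on $\Gamma$ that induces its topology and is invariant under translations and under $K$. Write $\|\gamma\|$ for the distance from $\gamma$ to $0$. Let $(S_i,T_i,U_i)$ be the given system. By compactness there is an $\eta>0$ such that
\begin{gather}\label{eq:gap1}
\|\Phi_{\bg(w)}+\bar e_w|_L\|>7\eta\quad\text{on }S_i\times S_{i'}\times T_j\times T_{j'}\times U_l\times U_{l'}
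\end{gather}
for every pattern $w$, and such that
\begin{gather}\label{eq:gap2}
\|s-s'+t-t'+u-u'\|>7\eta
\end{gather}
for all $i,j,l\in K$ and all $s,s'\in S_i$, $t,t'\in T_j$, $u,u'\in U_l$ with $(t,u)\neq(t',u')$. For \eqref{eq:gap2} we use that the sums are direct and that $T_j$ and $U_l$ are finite.

By \eqref{eq:equi}, for almost all $n$ each of the finitely many points $x$ of the sets $T_j$ and $U_l$ has a lift $x^*\in A_n$ with $\|\Psi_n(x^*)-x\|<\eta$. Also $\|\Psi_n(e_{w,n})-\bar e_w|_L\|<\eta$ for all $w$ and almost all $n$. For such an $n$ put
\[
S_i^*:=\{a\in A_n:\operatorname{dist}(\Psi_n(a),S_i)<\eta\},\qquad T_j^*:=\{t^*:t\in T_j\},\qquad U_l^*:=\{u^*:u\in U_l\}.
\]

Suppose $a+t^*+u^*=a'+t'^*+u'^*$ with $a,a'\in S_i^*$, $t,t'\in T_j$ and $u,u'\in U_l$. We apply $\Psi_n$ and replace each of the six terms by a point of the system at distance less than $\eta$. Then \eqref{eq:gap2} forces $(t,u)=(t',u')$, and hence $a=a'$. So condition (i) of lemma~\ref{lem:char} holds. Inequality \eqref{eq:gap2} also shows that $|T_j^*|=|T_j|$ and $|U_l^*|=|U_l|$. In the same way a zero of $\Phi_{\bg(w)}+e_{w,n}$ on the starred sets would contradict \eqref{eq:gap1}. So condition (ii) holds as well.

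Finally apply \eqref{eq:equi} to $f=\max\{0,1-\operatorname{dist}(\cdot,S_i)/\eta\}$. This gives $\lim_\cF|S_i^*|/|A_n|\geq\mu(S_i)>0$. By lemma~\ref{lem:char} the starred sets define a TPP triple of $G_n$ for almost all $n$, and
\[
\lim\nolimits_\cF\rho(G_n)\geq\frac1k\sum_{i,j,l\in K}\mu(S_i)|T_j||U_l|\geq\theta k^2.\qedhere
\]
\end{proof}

\section{On the TPP Capacity of Large Groups}\label{sec:proofs}
\noindent We now combine the last two sections. We keep the notation of section~\ref{sec:limit}.

\begin{lemma}\label{lem:assemble}
\begin{enumerate}
\item If the identity is the only scalar element of $K$, then $\lim_\cF\rho(G_n)=k^2$.
\item If $\lim_\cF\exp(A_n)=\lim_\cF\Delta_1(G_n,A_n)=\infty$, then $\lim_\cF\rho(G_n)\geq k^2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_0$ be the set of scalar elements. In the situation of (2) all multipliers are $\pm1$, and only the identity has multiplier $1$. If $\sigma$ and $\sigma'$ have multiplier $-1$, then $\sigma\sigma'$ has multiplier $1$, so $\sigma\sigma'=1$. Hence either $K_0=\{1\}$, or $K_0=\{1,\sigma\}$ for an involution $\sigma$ with multiplier $-1$. In both parts of the lemma $K_0$ is therefore a subgroup. We call a pattern \emph{special} if all entries of $\bg(w)$ lie in $K_0$. Fix an integer $m\geq7$.

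\emph{Step 1: the special patterns.} If $K_0=\{1\}$, there are none. We then put $L_0:=0$ and $\theta_0:=1$, and take the trivial system in $\widehat{L_0}$.

Now let $K_0=\{1,\sigma\}$. Fix a set $I\ni1$ of representatives of the right cosets of $K_0$ in $K$. In every $G_n$ choose the coset representatives so that $r_1=1$ and $r_{\sigma i}=r_\sigma r_i$ for $i\in I$. For a special pattern the elements $r_ir_{i'}^{-1}$, $r_jr_{j'}^{-1}$ and $r_lr_{l'}^{-1}$ lie in $\{1,r_\sigma^{\pm1}\}$. So $e_{w,n}$ is a power of $r_\sigma$, and it is fixed by $\sigma$.

By lemma~\ref{lem:infinite} there is a $\psi\in X$ of infinite order with $\psi\sigma=-\psi$. For special $w$ we have $\bar e_w(\psi)=\bar e_w(\psi\sigma)=-\bar e_w(\psi)$. So $\chi:=2\psi$ satisfies $\bar e_w(\chi)=0$. Let $L_0$ be the submodule generated by $\chi$, and define $\pi\colon\widehat{L_0}\to\TT$ by $\pi(\gamma):=\gamma(\chi)$. This homomorphism is onto, because $\chi$ has infinite order. Hence it preserves Haar measure. It also satisfies $\pi(\sigma\gamma)=-\pi(\gamma)$. Choose $\tau$ with $\pi(\tau)=1/3$, and put
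\[
S_i:=\pi^{-1}\big(\big[\tfrac1m,\tfrac13-\tfrac1m\big]\big),\qquad T_i:=\{\tau\},\qquad U_i:=\{0\}\qquad(i\in K).
\]
This is a $\theta_0$-system with $\theta_0:=1/3-2/m$. It is a continuous form of the known lower bound for dihedral groups \cite{CU}. Write $x:=\pi(s)$ and $x':=\pi(s')$, regarded as real numbers in $(0,1/3)$. For a special pattern the value of $\pi(\Phi_{\bg(w)}+\bar e_w|_{L_0})$ is represented by
\begin{align*}
x+x'-2/3&\in(-2/3,0)&&\text{if }\bg(w)=(1,\sigma,1),\\
x+x'&\in(0,2/3)&&\text{if }\bg(w)=(1,\sigma,\sigma),\\
x-x'+2/3&\in(1/3,1)&&\text{if }\bg(w)=(1,1,\sigma).
\end{align*}
None of these numbers is an integer. So the system excludes $(w,\bar e_w|_{L_0})$ for every special $w$.

\emph{Step 2: the other patterns.} We treat these one after another. If $w$ is not special, then the entries of $\bg(w)$ do not all lie in one left coset of $K_0$, because $g_1=1$. So some entry $g_a$ lies in a coset that contains neither of the other two. Then $g_a$ differs from both, and $g:=g_a^{-1}g_{a+1}$ is not scalar.

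Let $L'$ be the sum of $L_0$ and all submodules chosen so far. Lemma~\ref{lem:move} gives a finitely generated submodule $L_w$ with $L_w\cap L'=0$ and a finite subgroup $V\leq\widehat{L_w}$ with $[V:V\cap gV]\geq m^2$. We apply lemma~\ref{lem:sep} to the finite module $P:=\sum_{h\in K}hV$, and then lemmas \ref{lem:lift} and \ref{lem:system}. This yields a $(1-2/m)$-system in $\widehat{L_w}$ that excludes $(w,\bar e_w|_{L_w})$.

\emph{Step 3: the product.} The sum $L$ of $L_0$ and all $L_w$ is direct. So $\widehat L=\widehat{L_0}\times\prod_w\widehat{L_w}$ as compact modules. There are at most $k^6$ patterns. By observation~\ref{ob:product} and lemma~\ref{lem:transfer},
\[
\lim\nolimits_\cF\rho(G_n)\geq\theta_0(1-2/m)^{k^6}k^2.
\]
As $m\to\infty$, the right side tends to $k^2$ if $K_0=\{1\}$ and to $k^2/3$ otherwise. The upper bound in (1) is \eqref{eq:chain}.
\end{proof}

To prove $\liminf\rho(G_n)\geq c$, we may pass to a subsequence on which $\rho(G_n)$ converges to this lower limit and all quotients $G_n/A_n$ are isomorphic. It then suffices to show $\lim_\cF\rho(G_n)\geq c$. We use this reduction in both of the following proofs.

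\begin{proof}[Proof of theorem \ref{th:main}]
(1) By observation~\ref{ob:scalar} no $g\neq1$ is scalar. Now apply lemma~\ref{lem:assemble}(1).

(2) Both conditions are necessary by lemma~\ref{lem:necessary}. Conversely, they imply that no $g\neq1$ is scalar with multiplier $\pm1$. By lemma~\ref{lem:infinite} there are no other multipliers. So lemma~\ref{lem:assemble}(1) applies again.

The last statement follows from \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:third}]
Part (1) follows from lemma~\ref{lem:assemble}(2). Part (2) follows from (1) and lemma~\ref{lem:invert}.

For (3) let $g\in G_n/A_n$ and $z:=|(g+1)A_n|$. Then $g$ acts as $-1$ on $zA_n$. Since $g^k=1$ and $k$ is odd, we get $2zA_n=0$. Hence $\Delta_{-1}(G_n,A_n)\geq\exp(A_n)/2$, and theorem~\ref{th:main}(2) applies.

Finally $D_3(G_n)\leq k|G_n|$. So $\liminf\beta(G_n)/D_3(G_n)$ is at least $k$ for odd $k$ and at least $k/3$ for even $k$. For $k\geq3$ this exceeds $1$.
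\end{proof}

\section{Selected Results}\label{sec:results}

\subsection{Sharpness of Theorem \ref{th:four}}

\begin{cor}
For every integer $k\geq1$, the supremum of $\rho(G)$ over all finite groups with character degrees at most $k$ equals $k^2$. There is no $r<4$ such that $\beta(G)=\mathcal O(D_r(G))$ for all finite groups $G$.
\end{cor}

\begin{proof}
The upper bound follows from theorem~\ref{th:four}, and the case $k=1$ is trivial. For $k\geq2$ take $G_n=C_n\wr K$ with any group $K$ of order $k$, and let $A_n$ be the base group. For $g\neq1$, the map $g-\lambda$ sends a standard generator of $A_n$ to an element of order $n$. So $\Delta_\lambda(G_n,A_n)\geq n$, and $\rho(G_n)\to k^2$ by theorem~\ref{th:main}(1). For $2\leq r<4$ we have $D_r(G_n)\leq k^{r-2}|G_n|$. Since $k$ is arbitrary and $D_r$ increases with $r$, the second statement follows.
\end{proof}

\subsection{Frobenius Groups}
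\noindent For a prime $q\equiv1\pmod k$ let $F_{q,k}:=C_q\rtimes C_k$, with faithful action. This group has $k$ linear characters and $(q-1)/k$ characters of degree $k$. So $D_3(F_{q,k})=k+(q-1)k^2$.

\begin{cor}\label{cor:frob}
Fix $k\geq2$ and let $q\to\infty$ through the primes $q\equiv1\pmod k$. Then
\[
\rho(F_{q,k})\to\begin{cases}k^2&k\text{ odd},\\ k^2/3&k\text{ even},\end{cases}
\qquad\qquad
\frac{\beta(F_{q,k})}{D_3(F_{q,k})}\to\begin{cases}k&k\text{ odd},\\ k/3&k\text{ even}.\end{cases}
\]
\end{cor}

\begin{proof}
For $A=C_q$ we have $\exp(A)=\Delta_1(F_{q,k},A)=q$. If $k$ is even, the involution in $C_k$ inverts $A$. Now apply theorem~\ref{th:third}.
\end{proof}

So among these families the dihedral groups are the only one whose large members fail to beat the sum of the cubes. Table~\ref{tab:frob} compares the limits with the smallest members of the first three families.

\begin{table}[ht]
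\centering
\begin{tabular}{|c|l|c|c|c|c|}
\hline
$k$ & smallest group & $\beta$ & $D_3$ & $\beta/D_3$ & limit of $\beta/D_3$\\\hline\hline
$2$ & $S_3$ & $8$ & $10$ & $0.80$ & $2/3$\\
$3$ & $C_7\rtimes C_3$ & $27$ & $57$ & $0.47$ & $3$\\
$4$ & $C_5\rtimes C_4$ & $32$ & $68$ & $0.47$ & $4/3$\\\hline
\end{tabular}
\medskip
\caption{The families $F_{q,k}$. The values of $\beta$ are from \cite[Table~1]{HM}.}
\label{tab:frob}
\end{table}

\begin{cor}
Let $c\geq1$. The set of all $n$ for which some group $G$ of order $n$ satisfies $\beta(G)>c\,D_3(G)$ has natural density $1$.
\end{cor}

\begin{proof}
For each odd prime $p>c$, corollary~\ref{cor:frob} gives a $q_0(p)$ such that $\beta(F_{q,p})>c\,D_3(F_{q,p})$ for all primes $q\geq q_0(p)$ with $q\equiv1\pmod p$. The inequality passes to $F_{q,p}\times C_m$, because $S$ can be replaced by $S\times C_m$. So our set contains all multiples of these numbers $pq$.

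Let $\varepsilon>0$. Choose finitely many odd primes $p>c$ with $\prod(1-1/p)<\varepsilon$. The integers divisible by none of them have density less than $\varepsilon$. For each chosen $p$ the sum of $1/q$ over the admissible primes $q$ diverges, by \textsc{Dirichlet}'s theorem. So the integers divisible by no such $q$ have density $0$. Hence our set has lower density at least $1-\varepsilon$.
\end{proof}

\subsection{Cyclic Normal Subgroups of Prime Index}

\begin{cor}
Fix a prime $p$. Let $(G_n)$ be finite groups with cyclic normal subgroups of index $p$.
\begin{enumerate}
\item If $p$ is odd, then $\rho(G_n)\to p^2$ iff $|G_n'|\to\infty$.
\item If $p=2$, then $\rho(G_n)\to4$ iff $|G_n'|\to\infty$ and $|Z(G_n)|\to\infty$.
\end{enumerate}
In particular \eqref{eq:conj} is false for every $p$, and the best possible constant is $p^2$.
\end{cor}

\begin{proof}
Let $A$ be a cyclic normal subgroup of index $p$ in $G$. Every $g\neq1$ generates $G/A$, so $(g-1)A=G'$. Hence $\Delta_1(G,A)=|G'|\leq|A|=\exp(A)$. Part (1) now follows from lemma~\ref{lem:necessary} and theorem~\ref{th:third}(3).

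In (2), either side of the equivalence implies that $G_n$ is nonabelian for large $n$. If $G$ is nonabelian, then $Z(G)=\{a\in A:ga=a\}$, and $2Z(G)\leq(g+1)A\leq Z(G)$. Since $Z(G)$ is cyclic, $\Delta_{-1}(G,A)$ lies between $|Z(G)|/2$ and $|Z(G)|$. Part (2) now follows from lemma~\ref{lem:necessary} and theorem~\ref{th:main}(2).

The groups $F_{q,p}$ satisfy the condition in (1). The direct products of $C_a$ with the dihedral group of order $2b$, for coprime $a,b\to\infty$, satisfy the conditions in (2).
\end{proof}

By \cite[Thm.~4.1]{Murthy}, the TPP triples that violate \eqref{eq:conj} cannot consist of three subgroups. So a search restricted to subgroups cannot detect them.

\subsection{Further Remarks}
\noindent Our limit argument gives no explicit order from which a family beats the sum of the cubes. Moreover, within a family of fixed index $k$ the resulting bounds for $\omega$ tend to $3$, because $\beta(G)\leq k^2|G|$ and $D_\omega(G)\geq|G|$.

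We do not know whether theorem~\ref{th:main}(2) holds without the assumption on the exponent. The conditions on $\Delta_1$ and $\Delta_{-1}$ are always necessary, by lemma~\ref{lem:necessary}. In the undecided case $A_n$ has bounded exponent, and some element acts as a power map other than $\pm1$ on a subgroup of bounded index. An example is $\ff_7^n\rtimes C_3$, where a generator of $C_3$ acts as multiplication by $2$.

\end{document}
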